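# One Projection Suffices for Dimension-Free Bias in Generalized Linear Models With Normal Regressors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Projection estimators for generalized linear models have bias of order $\varepsilon$ under a fraction $\varepsilon$ of outliers, whatever the number $p$ of regressors. They achieve this by testing each candidate fit in every direction. We show that, for standard normal regressors and bounded coefficient vectors, one direction is enough. Let the unit vector $w$ maximize the mean of $\log\{1+(w'x)^2\}$. A monotone M-estimator with bounded score and weights $1/\{1+(w'x)^2\}$ then has maximum bias $O(\varepsilon)$ uniformly in $p$, and it is asymptotically normal after studentization. With $n$ good observations and $\varepsilon n$ added outliers its error is $O(\varepsilon+\sqrt{p/n})$. A version based on a plane attains the same error in polynomial time. For models without intercept, in linear regression or at the null coefficient vector, one further one-parameter fit lowers the factor 2 in the first-order bias bound of projection estimators to 1.19. Finally, the direction cannot be omitted or fixed in advance: any estimator that minimizes a criterion based on the response, the linear predictor and a fixed projection of rank at most $p-2$ has worst-case bias at least of order $\sqrt\varepsilon$.

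KEY WORDS: leverage weights, logistic regression, maximum bias, projection pursuit, robust estimators.

## 1. INTRODUCTION

Consider a response $y$ and regressors $x\in R^p$, $p\ge3$, with distribution $G_0$. Put $z=(1,x')'$ if the model has an intercept and $z=x$ otherwise. In a generalized linear model (GLM),

$$y\mid x\ \text{ has density }\ f(y\mid\beta_0'z) \tag{1}$$

with respect to a $\sigma$-finite measure $\mu$, where $f$ is known. Let $H_{\beta_0}$ be the distribution of $(y,x)$. The maximum asymptotic bias of a functional $T$ is

$$B(T,\beta_0,\varepsilon)=\sup\{\|T(H)-\beta_0\|:\ H=(1-\varepsilon)H_{\beta_0}+\varepsilon Q\}, \tag{2}$$

where $Q$ is arbitrary. When the definition of $T(H)$ admits several values, the supremum includes all of them. When it admits none, the bias is infinite.

Many robust estimators for (1) minimize a function of the distribution of $(y,\beta'z)$. Examples are those of Bianco and Yohai (1996) and Čížek (2008). In linear regression the analogous residual-based estimators have bias at least of order $\sqrt\varepsilon$ (Martin, Yohai and Zamar 1989; Yohai and Zamar 1993). Other estimators downweight leverage points, as in Künsch, Stefanski and Carroll (1989). Their bias is linear in $\varepsilon$, but He and Simpson (1993) showed that for locally linear estimators the slope grows at least like $\sqrt p$.

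Projection estimators (P-estimators) avoid both defects. They were proposed for linear regression by Maronna and Yohai (1993) and extended to GLM by Bergesio and Yohai (2011). For each candidate $\beta$ and each direction $\lambda$, a one-parameter model is fitted to $(y,\lambda'z,\beta'z)$. The candidate whose largest correction is smallest is retained. For normal regressors and small $\varepsilon$, the resulting bias bound is about twice that of the one-parameter fit, for every $p$. To carry out inference, Bergesio and Yohai take one step toward an M-estimator with Mahalanobis weights. That estimator is locally linear, so the factor $\sqrt p$ returns.

Later work has concentrated on finite samples. In normal linear regression, regression depth attains error $O(\varepsilon+\sqrt{p/n})$ (Gao 2020). Diakonikolas, Kane, Pensia and Pittas (2023) attain error $O(\varepsilon)$ in almost linear time, with a sample size that is optimal up to logarithms. Efficient algorithms for GLM are given by Prasad, Suggala, Balakrishnan and Ravikumar (2020) and by Awasthi, Das, Kong and Sen (2022). They allow more general regressors than we do, but their error bounds are of larger order than $\varepsilon$.

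In this paper we ask how many of the directions examined by a P-estimator are needed. For normal regressors the answer is one. An ordinary weighted M-estimator has dimension-free linear bias if leverage is measured along a single direction, chosen without looking at the responses. This rests on an inequality valid for every distribution on $R^p$, which we have not found in the literature. Our bias bounds require $G_0$ to be spherical, nearly spherical or known, which P-estimators do not. Consistency and asymptotic normality have no such requirement.

Section 2 presents the inequality and the estimator, and Section 3 bounds its bias. Section 4 improves the factor two. Section 5 treats finite samples and computation, and Section 6 gives the limit distribution. Section 7 contains the lower bound and Section 8 some conclusions. Proofs are in the Appendix.

## 2. WEIGHTS BASED ON ONE PROJECTION

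For an orthogonal projection $P$ and a distribution $G$ on $R^p$, let

$$W_P(x)=\frac1{1+\|Px\|^2},\qquad \Lambda_G(P)=E_G\log\frac{1+\|Px\|^2}{1+\|x\|^2}\in[-\infty,0].$$

The denominator in $\Lambda_G$ serves only to avoid moment conditions. When $P=ww'$ has rank one and $u$ is a unit vector orthogonal to $w$, put

$$g_{P,u}(x)=\frac{\{1+(w'x)^2+(u'x)^2\}^{1/2}}{1+(w'x)^2}. \tag{3}$$

Let $v$ be a unit vector of the dimension of $z$. Choose $u$ so that the part of $v$ that multiplies $x$ lies in the span of $u$ and the range of $P$. The Cauchy–Schwarz inequality gives

$$|v'z|\,W_P(x)\le g_{P,u}(x)\quad\text{for all }x. \tag{4}$$

**Theorem 1.** *Let $G$ be any distribution on $R^p$. Then $\Lambda_G$ attains a finite maximum over the projections of rank one, and every maximizer $P=ww'$ satisfies*

$$E_G\,g_{P,u}(x)\le1\quad\text{for all unit }u\perp w. \tag{5}$$

*If $G$ is spherical, equality holds for every $P$ and $u$.*

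By (4) and (5), downweighting along $w$ controls the mean leverage in all directions at once. The vector $w$ is a projection pursuit principal component; a related Cauchy index is used by Fayomi, Pantazis, Tsagris and Wood (2024). The idea of maximizing a product over the sphere and examining it along great circles appears in proofs of plank theorems (Ortega-Moreno 2021; Zhao 2022).

We use a score $\psi$ with the following properties.

**A1.** $|\psi(y,t)|\le1$, and $\psi$ is non-increasing and $L$-Lipschitz in $t$.

**A2.** There is a continuous positive function $q$ on $R^2$ such that
$$\int\psi(y,s)f(y\mid t)\,d\mu(y)=-(s-t)\,q(t,s).$$

These imply $q\le L$. We write $d(t)=q(t,t)$. Examples are $y-e^t/(1+e^t)$ for logistic regression, $\exp(-e^t)-I(y=0)$ for Poisson regression, and $\tanh(y-t)$ for normal linear regression.

Given $H$, let $G$ be its $x$-marginal and let $P$ be as in Theorem 1. We define $T(H)$ as a solution of

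$$U(\beta)=E_H\big[\psi(y,\beta'z)\,W_P(x)\,z\big]=0. \tag{6}$$

The expectation exists by (4) and (5). Solving (6) amounts to minimizing the convex function

$$M(\beta)=-E_H\Big[W_P(x)\int_0^{\beta'z}\psi(y,s)\,ds\Big].$$

The weights are positive and do not involve $y$. Hence A2 makes $T$ Fisher consistent whenever $z$ is not concentrated on a proper subspace.

## 3. A BOUND FOR THE MAXIMUM BIAS

Fix $r>0$ and define

$$\kappa=\inf E_{G_0}\big[q(\beta_0'z,\ \beta_0'z+\delta v'z)\,(v'z)^2\,W_P(x)\big]. \tag{7}$$

The infimum is over $\|\beta_0\|\le r$, $0<\delta\le1$, unit vectors $v$, and projections of rank one or two.

**Theorem 2.** *Assume A1 and A2, and let $G_0$ be spherical. If $\|\beta_0\|\le r$ and $\varepsilon/(1-\varepsilon)<\kappa$, then*

$$B(T,\beta_0,\varepsilon)\le\frac{\varepsilon}{(1-\varepsilon)\kappa}. \tag{8}$$

*If $G_0=N(0,I)$, then for every $p$*

$$\kappa\ge\tfrac1{100}\min\{q(t,s):|t|\le7r,\ |s-t|\le7\}>0. \tag{9}$$

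**Remark.** There is no conflict with the bound of He and Simpson. For spherical $G_0$ the criterion $\Lambda_{G_0}$ is constant. The outliers alone therefore determine $w$, however small $\varepsilon>0$ is, and $T$ is not locally linear.

**Remark.** Sphericity can be relaxed in two ways. For any $G_0$, Theorem 1 gives $\varepsilon E_Qg_{P,u}\le\varepsilon+\omega$, where $\omega=\sup_{P,u}(1-E_{G_0}g_{P,u})_+$. Thus (8) holds with $\varepsilon+\omega$ in the numerator, provided the resulting bound is below one. Alternatively, if $G_0$ is known and $E_{G_0}xx'\preceq I$, one can maximize $\Lambda_G-\Lambda_{G_0}$. Then (8) holds with $\sqrt2\,\varepsilon$ in the numerator, under the same proviso. This is verified in the Appendix.

## 4. IMPROVING THE FACTOR TWO

In this section $z=x$. For a tuning constant $c>0$, apply Theorem 1 to the distribution of $x/c$ to obtain $w$. Let $T_c$ solve (6) with weights $1/\{1+(w'x)^2/c^2\}$. We now fit the auxiliary model of Bergesio and Yohai once, in the direction $w$. That is, we put $T_c^*=T_c+\alpha w$, where

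$$E_H\big[\psi(y,T_c'x+\alpha w'x)\,\mathrm{sign}(w'x)\big]=0. \tag{10}$$

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $h(c)=\varphi(c)/\{1-\Phi(c)\}$.

**Theorem 3.** *Assume A1, A2, $z=x$ and $G_0=N(0,I)$. Suppose that $d(\beta_0'x)$ equals a constant $d_0$, and put $\gamma_0=\sqrt{\pi/2}/d_0$. Then*

$$\limsup_{\varepsilon\to0}\frac{B(T_c^*,\beta_0,\varepsilon)}{\varepsilon}\le\gamma_0\Big\{1+\frac2\pi h(c)^2\Big\}^{1/2}. \tag{11}$$

*As $c\to0$, the factor multiplying $\gamma_0$ tends to $(1+4/\pi^2)^{1/2}<1.19$.*

The condition on $d$ holds at $\beta_0=0$ in every GLM. It holds at every $\beta_0$ in linear regression when $\psi$ is a function of the residual.

To first order, $\gamma_0\varepsilon$ is the bias bound of the one-parameter estimator used in (10). Theorem 3 of Bergesio and Yohai (2011) gives $2\gamma_0\varepsilon$ for the P-estimator built on it. Table 1 shows the factors that replace 2. Maronna and Yohai (1993) obtained a bias near the minimax value for a modified P-estimator under point-mass contamination. The bound (11) covers all contaminations.

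*Table 1. The factor multiplying $\gamma_0$ in (11).*

| $c$ | $\to0$ | 0.5 | 1 | 1.5 |
|---|---|---|---|---|
| Factor | 1.185 | 1.352 | 1.575 | 1.842 |

For logistic regression, take $\psi(1,t)=\min(1,e^{-t})$ and $\psi(0,t)=-\min(1,e^t)$. At $\beta_0=0$ this gives $\gamma_0=\sqrt{2\pi}\approx2.51$, which is also the slope of the two-point lower bound of He and Simpson. The bound for the P-estimator is 5.01, whereas (11) approaches 2.97.

## 5. FINITE SAMPLES AND COMPUTATION

Theorem 1 uses a global maximum of a non-concave function. If the line is replaced by a plane, an approximate local maximum is enough. For a different use of local optima in robust estimation, see Cheng, Diakonikolas, Ge and Soltanolkotabi (2020).

For $P$ of rank two and a unit vector $u$ with $Pu=0$, define

$$g_{P,u}(x)=\tfrac12\{1+W_P(x)\}+(u'x)^2W_P(x)^2. \tag{12}$$

Inequality (4) still holds, because $(v'z)^2W_P^2\le W_P+(u'x)^2W_P^2$ and $\sqrt s\le(1+s)/2$.

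Given $N$ observations, discard those with $\|x\|>3\sqrt N$. Let $H$ be the empirical distribution of the rest and $G$ its $x$-marginal. Start from any orthonormal pair $w_1,w_2$ and repeat the following steps.

1. Let $P$ project on the span of $w_1,w_2$. Maximize $E_Gg_{P,u}$ over unit vectors $u$ with $Pu=0$. This is an eigenvalue problem.
2. Stop if the maximum is at most $1+N^{-1/2}$.
3. Otherwise consider the four pairs obtained by replacing one $w_j$ with $w_j\cos s\pm u\sin s$, where $s=1/(300N^2)$. Keep the pair with the largest $\Lambda_G$.

The final $P$ is then used in (6). The procedure does not use $\varepsilon$.

**Theorem 4.** *The algorithm stops after $O(N^{9/2}\log N)$ iterations. Moreover, the function (12) has expectation one under every spherical distribution.*

**Theorem 5.** *Assume A1, A2, $G_0=N(0,I)$ and $\|\beta_0\|\le r$. A sample of size $N$ consists of $n$ independent observations from $H_{\beta_0}$ and at most $\varepsilon n$ further observations, which may depend arbitrarily on the former. Obtain $P$ either from Theorem 1 applied to the empirical distribution or from the algorithm above.*

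*There are constants $c_0,C>0$, depending only on $r$, $L$ and $q$, with the following property. If $\ell\ge1$ and $\varepsilon+\sqrt{(p+\ell)/n}\le c_0$, then with probability at least $1-2e^{-\ell}$ equation (6) has a solution, and every $\widehat\beta$ with $\|U(\widehat\beta)\|\le N^{-1/2}$ satisfies*

$$\|\widehat\beta-\beta_0\|\le C\Big(\varepsilon+\sqrt{\frac{p+\ell}n}\Big). \tag{13}$$

*On the same event, for the rank-two version, gradient descent on $M$ from the origin finds such a $\widehat\beta$ in $O(N^3)$ steps.*

The two terms in (13) have the orders of the two-point contamination bound and of the parametric error without outliers. We know of no earlier polynomial-time estimator with this guarantee for logistic or Poisson regression. The iteration counts are crude. The theorem allows outliers to be added, but it does not allow good observations to be deleted.

## 6. ASYMPTOTIC NORMALITY

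At a spherical model the selected projection need not converge. Since it depends only on the regressors, this does not affect inference. Define

$$A(P)=E\big[d(\beta_0'z)W_P(x)zz'\big],\qquad V(P)=E\big[\psi(y,\beta_0'z)^2W_P(x)^2zz'\big].$$

**Theorem 6.** *Consider a random sample of size $n$ from $H_{\beta_0}$, with $p$ fixed. Assume A1 and A2, that $E\,zz'$ is finite and positive definite, and that $\int\psi(y,t)^2f(y\mid t)\,d\mu(y)>0$ for all $t$. Let $P_n$ be any projection depending measurably on $x_1,\dots,x_n$. Then the empirical equation (6) has a solution $\widehat\beta_n$ with probability tending to one, and*

$$V(P_n)^{-1/2}A(P_n)\,n^{1/2}(\widehat\beta_n-\beta_0)\to^DN(0,I).$$

*The same holds when $A$ and $V$ are replaced by their sample versions at $\widehat\beta_n$.*

Thus the usual sandwich formula is valid with the weights treated as fixed, and no additional step is needed.

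The cost in efficiency is moderate. Take logistic regression at $\beta_0=0$, with normal regressors, the likelihood score and rank-one weights. Then $EW_P=1/h(1)$ and $EW_P^2=1/2$. The conditional efficiency relative to maximum likelihood is 0.86 in directions orthogonal to $w$ and 0.76 along $w$, for every $p$.

## 7. A LOWER BOUND

We now show that a direction chosen from the data is necessary. We need a smoothness condition, which holds for logistic, Poisson and normal regression.

**A3.** $f(y\mid t)$ is three times continuously differentiable in $t$, and for some constant $C$,
$$\int|\partial_t^jf(y\mid t)|\,d\mu(y)\le Ce^{C|t|},\qquad j=1,2,3.$$

Let $P_0$ be a fixed projection of rank at most $p-2$, possibly zero. Write $\mathcal L_H$ for a distribution under $H$, and consider

$$T_J(H)=\arg\min_\beta J\big(\beta,\ \mathcal L_H(y,\beta'z,P_0x)\big). \tag{14}$$

Here $J$ is any function with values in a totally ordered set. No continuity, monotonicity or equivariance is assumed. Penalties, constraints and a fixed order for breaking ties can all be included in $J$.

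**Theorem 7.** *Assume A3 and $G_0=N(0,I)$. For each $r>0$ there are $c_1,\varepsilon_1>0$, depending only on $f$ and $r$, such that every functional (14) satisfies*

$$\sup_{\|\beta_0\|\le r}B(T_J,\beta_0,\varepsilon)\ge c_1\sqrt\varepsilon,\qquad0<\varepsilon\le\varepsilon_1.$$

**Remark.** The order $\sqrt\varepsilon$ is attained in logistic regression by minimizing the mean squared difference between $y$ and its fitted probability over $\|\beta\|\le r$. Indeed, the loss is bounded, and the excess risk at the model is at least a constant times $\|\beta-\beta_0\|^2$.

## 8. CONCLUSIONS

With normal regressors, a criterion that sees only the response, the linear predictor and a fixed projection of rank at most $p-2$ cannot have worst-case bias of smaller order than $\sqrt\varepsilon$. One direction selected from the regressors reduces the bias to order $\varepsilon$, uniformly in the dimension. The resulting estimator solves a convex problem and admits standard inference. Its rank-two version is computable in polynomial time.

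P-estimators keep two advantages. They are affine equivariant, while our estimators are only orthogonally equivariant. Their bias bound also applies to unknown regressor distributions that are far from spherical.

## APPENDIX: PROOFS

Constants $C$ may change from line to line and never depend on $p$.

### Proof of Theorem 1

The integrand of $\Lambda_G$ is non-positive and continuous in $w$, so $\Lambda_G$ is upper semicontinuous by Fatou's lemma. For $x\ne0$ the integrand is at least $\log\{(w'x)^2/\|x\|^2\}$. The average of this quantity over the unit sphere is finite and does not depend on $x$. Hence the maximum is attained and is finite.

Let $w$ be a maximizer and $u\perp w$ a unit vector. Put $a=w'x$, $b=u'x$ and $w_s=(w+su)/\sqrt{1+s^2}$. Then

$$1+(w_s'x)^2=\frac{(1+b^2)s^2+2abs+1+a^2}{1+s^2}=\frac{(1+b^2)|s-\zeta|^2}{|s+i|^2},$$

where
$$\zeta=\frac{-ab-i\sqrt{1+a^2+b^2}}{1+b^2}.$$

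Let $S$ be a centered Cauchy variable with scale $\eta>0$. The Poisson formula for the half-plane states that $E\log|S-\zeta|=\log|i\eta-\zeta|$ whenever $\operatorname{Im}\zeta<0$. Applying it to the numerator and the denominator gives

$$E_S\log\frac{1+(w_S'x)^2}{1+a^2}=\log\Big\{1+2\eta g_{P,u}(x)+\eta^2\frac{1+b^2}{1+a^2}\Big\}-2\log(1+\eta). \tag{15}$$

By Tonelli's theorem, applied to the integrand of $\Lambda_G$, the expectation of the left side under $G$ is $E_S\Lambda_G(w_Sw_S')-\Lambda_G(P)\le0$. Therefore

$$E_G\log(1+2\eta g_{P,u})\le2\log(1+\eta)\le2\eta.$$

Divide by $2\eta$ and let $\eta\downarrow0$. Fatou's lemma gives (5).

If $G$ is spherical, then $(a,b)=R(\cos\theta,\sin\theta)$ with $\theta$ uniform given $R$. Equality follows from

$$\frac1{2\pi}\int_0^{2\pi}\frac{d\theta}{1+R^2\cos^2\theta}=\frac1{\sqrt{1+R^2}}.\qquad\square$$

### Proof of Theorem 2

Theorem 1 gives $E_Gg_{P,u}\le1$ and $E_{G_0}g_{P,u}=1$, so $\varepsilon E_Qg_{P,u}\le\varepsilon$. By (4), A1 and A2, for every unit $v$ and $0<\delta\le1$,

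$$v'U(\beta_0+\delta v)\le-(1-\varepsilon)\kappa\delta+\varepsilon. \tag{16}$$

Take any $\delta\le1$ larger than the right side of (8). Then (16) is negative for all $v$. Since $\nabla M=-U$, the minimum of $M$ over the ball of radius $\delta$ about $\beta_0$ is interior, and so (6) has a solution. The left side of (16) is non-increasing in $\delta$, so no solution lies outside that ball. This proves (8).

For $G_0=N(0,I)$, let $D$ be the event that $|\beta_0'z|\le7r$, $|v'z|\le7$ and $\|Px\|\le7$. By Markov's inequality its complement has probability at most $4/49$. Since $E(v'z)^2=1$ and $E(v'z)^4\le3$,

$$E[(v'z)^2I_D]\ge1-\sqrt{12}/7>1/2.$$

On $D$ we have $W_P\ge1/50$, and (9) follows. $\square$

For the remark on known $G_0$, note that $\Lambda_{G_0}$ is finite and continuous, so a maximizer exists. If $\varepsilon>0$, it also maximizes $\Lambda_Q-\Lambda_{G_0}$. The mean of (15) under $Q$ is then at most its mean under $G_0$, whence

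$$E_Q\log(1+2\eta g_{P,u})\le2\eta E_{G_0}g_{P,u}+2\eta^2.$$

Since $g_{P,u}^2\le1+(u'x)^2$, letting $\eta\downarrow0$ gives $E_Qg_{P,u}\le\sqrt2$. The rest of the proof is unchanged.

### Proof of Theorem 3

Write $W=1/\{1+(w'x)^2/c^2\}$. Theorem 1 applied to $x/c$ gives $E_Q|v'x|W\le c$ for all unit $v$. The proof of Theorem 2 then shows that $e=T_c-\beta_0$ is $O(\varepsilon)$. Here and below, remainders are uniform in $Q$ and in the choice of solutions. Equation (6) reads

$$(1-\varepsilon)E_{G_0}\big[q(\beta_0'x,\beta_0'x+e'x)\,Wxx'\big]e=\varepsilon E_Q[\psi Wx].$$

The right side has norm at most $c\varepsilon$. As $q$ is bounded and continuous, $q(\beta_0'x,\beta_0'x+e'x)\to d_0$ in $L^2(G_0)$ when $e\to0$. The matrix on the left is therefore $d_0E_{G_0}[Wxx']+o(1)$.

The matrix $E_{G_0}[Wxx']$ has $w$ as an eigenvector. On $w^\perp$ it acts as multiplication by

$$\int\frac{c^2}{c^2+t^2}\,\varphi(t)\,dt=\frac c{h(c)}.$$

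Hence the component of $e$ orthogonal to $w$ satisfies

$$\|e_\perp\|\le\varepsilon h(c)/d_0+o(\varepsilon).$$

Write $T_c+\alpha w=\beta_0+e_\perp+sw$. The left side of (10) is continuous and non-increasing in $s$. Since $E_{G_0}[e_\perp'x\,\mathrm{sign}(w'x)]=0$, for $s=O(\varepsilon)$ it differs from $-d_0\sqrt{2/\pi}\,s$ by at most $\varepsilon+o(\varepsilon)$. So it has a zero, and every zero satisfies $|s|\le\gamma_0\varepsilon+o(\varepsilon)$. Adding the squares of the two components gives (11). Finally, $h(0)^2=2/\pi$. $\square$

### Proof of Theorem 4

Put $a=(w_1'x,w_2'x)$, $b=u'x$ and $W=W_P(x)$. The function $\log(1+\|a\|^2)$ has gradient $2Wa$ and Laplacian $4W^2$. Let $\Lambda_j(s)$ be the criterion after $w_j$ is replaced by $w_j\cos s+u\sin s$. For $G$ with bounded support, differentiation gives

$$\Lambda_1''(0)+\Lambda_2''(0)=E_G\big[4b^2W^2-2\|a\|^2W\big]=4(E_Gg_{P,u}-1). \tag{17}$$

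For the uniform distribution on a sphere centered at the origin, the left side is zero. Integrating over the radius proves the second assertion.

Put $R=3\sqrt N$ and $\tau=N^{-1/2}$. For $k\ge1$, the first three derivatives of $t\mapsto\log(k+t^2)$ are bounded in absolute value by 1, 2 and 4. Hence

$$|\Lambda_j'''|\le4R^3+6R^2+R\le K,\qquad K=300N^{3/2}.$$

If the algorithm does not stop, (17) gives $\Lambda_j''(0)>2\tau$ for some $j$. Take $s=\pm\tau/K$, with the sign that makes $s\Lambda_j'(0)\ge0$. By Taylor's formula the criterion increases by at least

$$\tau s^2-K|s|^3/6=5\tau^3/(6K^2).$$

The values of $\Lambda_G$ lie in an interval of length $\log(1+R^2)$. The number of iterations is therefore $O(N^{9/2}\log N)$. $\square$

### Proof of Theorem 5

Put $\rho=\sqrt{(p+\ell)/n}$ and take $c_0\le1$, so that $\rho\le1$ and $N\le2n$. Let $E_n$ denote the average over the $n$ good observations and $E$ the expectation under $H_{\beta_0}$. Define

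$$F_{P,v,\delta}=\psi(y,\beta_0'z+\delta v'z)\,W_P(x)\,v'z,\qquad0\le\delta\le1.$$

*Step 1: the good observations.* We show that with probability at least $1-e^{-\ell}$, simultaneously for all $P$ of rank one or two and all $u,v,\delta$,

$$|(E_n-E)F_{P,v,\delta}|\le C\rho,\qquad E_ng_{P,u}\ge1-C\rho. \tag{18}$$

In (12), replace $(u'x)^2$ by $\min\{(u'x)^2,\rho^{-2}\}$. This decreases the function and changes its mean by at most $3\rho^2$. By Theorems 1 and 4, it suffices to bound $|E_n-E|$ by $C\rho$ on three classes: the functions $F_{P,v,\delta}$, the functions (3), and the truncated functions (12).

Represent $P$ by an orthonormal basis of its range. Each class can then be written as $\{F_\theta\}$, where $\theta$ ranges over a subset of a ball of fixed radius in $R^{4p+2}$ and $F_\theta$ is continuous in $\theta$. The functions $W_P^{1/2}$, $W_P$ and $W_P^2$ are bounded and Lipschitz in the coordinates $w_j'x$. Also, (3) is the Euclidean norm of $(W_P^{1/2},W_Pu'x)$. Together with A1, these facts give

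$$|F_\theta|\le C\Xi,\qquad|F_\theta-F_{\theta'}|\le C\|\theta-\theta'\|\,\Xi,\qquad\Xi=\xi^2\min(\xi,\rho^{-1}).$$

Here $\xi$ is one plus the sum of a bounded number of terms $|b'z|$, with non-random vectors $\|b\|\le1$ depending on $\theta,\theta'$. Normal moments give

$$E\,\Xi^k\le\rho^{2-k}E\,\xi^{2k+2}\le C^kk!\,\rho^{2-k},\qquad k\ge2.$$

By Bernstein's inequality under this moment condition, except with probability $2e^{-t}$,

$$|(E_n-E)(F_\theta-F_{\theta'})|\le C\|\theta-\theta'\|\Big(\sqrt{\frac tn}+\frac t{n\rho}\Big).$$

The same bound holds for a single $F_\theta$, without the factor $\|\theta-\theta'\|$.

For $j\ge0$, take a $2^{-j}$-net of the parameter set with at most $(C2^j)^{4p+2}$ points. Join each point of a net to a nearest point of the preceding net. Apply the last bound, with $t=C(j+1)(p+\ell)$, to the points of the first net and to all links at level $j$. For $C$ large the total failure probability is at most $e^{-\ell}/3$ for each class. Summing along a chain gives

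$$\sup_\theta|(E_n-E)F_\theta|\le C\rho\sum_{j\ge0}(j+1)2^{-j}\le C\rho.$$

This proves (18).

*Step 2: the outliers.* Normal concentration gives $\Pr(\|x\|>\sqrt p+2\sqrt n)\le e^{-2n}$. So no good observation is discarded, except with probability $ne^{-2n}\le e^{-\ell}$. Let $N'\in[n,2n]$ be the number of retained observations.

For both choices of $P$, the sum of $g_{P,u}-1$ over the retained observations is at most $N'N^{-1/2}\le2n\rho$. Subtracting the good observations and using (18), we obtain for all $u$

$$\frac1n\sum_{\text{retained outliers}}g_{P,u}(x_i)\le\varepsilon+C\rho.$$

*Step 3: the estimate.* By (4), (7) and (18), for every unit $v$ and $0<\delta\le1$,

$$\frac{N'}n\,v'U(\beta_0+\delta v)\le-\kappa\delta+\varepsilon+C\rho.$$

Take $\delta=\{\varepsilon+(C+3)\rho\}/\kappa$. By (9), this is at most one if $c_0$ is small. Then $v'U(\beta_0+\delta v)<-N^{-1/2}$ for all $v$. As in the proof of Theorem 2, a zero of $U$ exists, and every $\beta$ with $\|U(\beta)\|\le N^{-1/2}$ lies within $\delta$ of $\beta_0$. This proves (13).

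In the rank-two version, $\nabla M$ is Lipschitz with constant $L_1=L(1+9N)$, and $M$ has a minimizer of norm at most $r+1$. Thus $M(0)-\min M\le L_1(r+1)^2/2$. While $\|U\|>N^{-1/2}$, a gradient step of size $1/L_1$ lowers $M$ by at least $1/(2NL_1)$. There are therefore $O(N^3)$ steps. $\square$

### Proof of Theorem 6

The set of projections is compact, and $W_P$ is bounded and continuous in $P$. Almost surely, therefore, the following hold:

- The sample versions of $A(P)$, and the conditional means of the sample versions of $V(P)$ given the regressors, converge uniformly in $P$.
- $\max_{i\le n}\|z_i\|/\sqrt n\to0$.
- The averages of $\|z_i\|^2I(\|z_i\|>k)$ converge to their expectations for every integer $k\ge0$.

Condition on a sequence of regressors with these properties. Now $P_n$ is non-random, and each subsequence has a further subsequence along which $P_n\to P$. The matrices $A(P)$ and $V(P)$ are positive definite. Put

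$$S_n(b)=n^{-1/2}\sum_i\psi(y_i,\beta_0'z_i+n^{-1/2}b'z_i)\,W_{P_n}(x_i)z_i.$$

Along the subsequence, Lindeberg's theorem gives $S_n(0)\to^DN(0,V(P))$. By A1, the total variance of $S_n(b)-S_n(0)$ is at most $L^2\|b\|^2n^{-2}\sum_i\|z_i\|^4$, which tends to zero. By A2 and the boundedness and continuity of $q$, its mean tends to $-A(P)b$. Both limits are uniform for bounded $b$. Integrating along the segment from $0$ to $b$ gives

$$n\{M(\beta_0+n^{-1/2}b)-M(\beta_0)\}=-b'S_n(0)+\tfrac12b'A(P)b+o_p(1).$$

The left side is convex in $b$. By the convexity lemma (Pollard 1991), pointwise convergence in probability of convex functions is uniform on compact sets. It follows that minimizers exist with probability tending to one and equal $A(P)^{-1}S_n(0)+o_p(1)$.

The standardized estimator thus has conditional limit $N(0,I)$ along every such subsequence, and hence along the whole sequence. Dominated convergence removes the conditioning. The last assertion follows from the uniform law of large numbers in $(\beta,P)$ over compact sets. $\square$

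### Proof of Theorem 7

Rotate coordinates so that $P_0x$ depends only on $x_3,\dots,x_p$. For $0<\delta\le r/4$, define $\beta^\pm$ by

$$(\beta^\pm)'z=rx_1/2\pm\delta x_2.$$

Both have norm at most $r$. Put $\tau=8\delta/r$. Let $\mathcal C$ be the set of $\beta$ whose coefficients $b_1,b_2$ on $x_1,x_2$ satisfy $|b_2|\le\tau|b_1|$. It contains the balls of radius $\delta$ about $\beta^+$ and $\beta^-$.

We construct contaminations of $H_{\beta^+}$ and $H_{\beta^-}$ that give the same criterion throughout $\mathcal C$. That distinct distributions can share a cone of projections is classical; see Bélisle, Massé and Ransford (1997). What we need here is that the cost is only $O(\delta^2)$.

Apart from the normal density of $x_3,\dots,x_p$, the difference $H_{\beta^+}-H_{\beta^-}$ has density

$$\Delta(y,x_1,x_2)=\{f(y\mid rx_1/2+\delta x_2)-f(y\mid rx_1/2-\delta x_2)\}\,\varphi(x_1)\varphi(x_2).$$

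This is odd in $x_2$. Writing each difference as an integral of a derivative and using A3, we get

$$\|x_2\Delta\|_1+\|x_2\,\partial_{x_1}^2\Delta\|_1\le C\delta. \tag{19}$$

Let $\chi$ be smooth and even, equal to one on $[-1,1]$ and zero outside $[-2,2]$. For each integer $j$, let $K_j$ and $L_j$ be the functions on $R$ with Fourier transforms

$$\widehat K_j(\xi)=\chi(2^{-j}\xi)-\chi(2^{1-j}\xi),\qquad\widehat L_j(\xi)=\chi\big(\xi/(2^{j+1}\tau)\big).$$

Define

$$\nu=\sum_{j=-\infty}^{\infty}(K_j\otimes L_j)*\Delta,$$

where $K_j$ acts on $x_1$ and $L_j$ on $x_2$.

If a function $k$ on $R$ has integral zero, then

$$\|L_j*k\|_1\le\|L_j'\|_1\int|s\,k(s)|\,ds,\qquad\|L_j'\|_1=C\tau2^j.$$

Also $\|K_j\|_1\le C$, and $K_j$ is the second derivative of a function of $L^1$ norm $C4^{-j}$. With (19) these bounds give

$$\|\nu\|_1\le C\tau\delta\sum_j2^j\min(1,4^{-j})\le C\delta^2.$$

Suppose $\xi_1\ne0$ and $|\xi_2|\le\tau|\xi_1|$. Then $\sum_j\widehat K_j(\xi_1)=1$, and $\widehat L_j(\xi_2)=1$ whenever $\widehat K_j(\xi_1)\ne0$. So for $\mu$-almost every $y$, the Fourier transforms of $\nu$ and $\Delta$ agree at all such points. Both vanish at the origin.

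Multiply $\nu$ and $\Delta$ by the normal density of $x_3,\dots,x_p$ and regard them as signed measures. By uniqueness of Fourier transforms, they have the same image under

$$(y,x)\mapsto(y,\ b_1x_1+b_2x_2,\ x_3,\dots,x_p)$$

whenever $|b_2|\le\tau|b_1|$.

The positive and negative parts $\nu^+$ and $\nu^-$ have a common mass $m\le C\delta^2$. Take $\delta=c_1\sqrt\varepsilon$, with $c_1$ so small that $m\le\varepsilon$, and take $\varepsilon_1$ so small that $\delta\le r/4$. For any distribution $Q_0$, put

$$H^\pm=(1-\varepsilon)(H_{\beta^\pm}+\nu^\mp)+\{\varepsilon-(1-\varepsilon)m\}Q_0.$$

Then $H^\pm$ is an $\varepsilon$-contamination of $H_{\beta^\pm}$, and $H^+-H^-=(1-\varepsilon)(\Delta-\nu)$. Hence the criterion in (14) is the same under $H^+$ and $H^-$ at every $\beta\in\mathcal C$.

Suppose that the maximum bias were less than $\delta$ at both $\beta^+$ and $\beta^-$. Then both criteria would have minimizers, all lying in $\mathcal C$. A minimizer for $H^+$ would therefore also be a minimizer for $H^-$. It would lie at distance less than $\delta$ from both $\beta^+$ and $\beta^-$, which are $2\delta$ apart. This is a contradiction. $\square$
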